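\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the Pinsker bound for inner product\\ kernel regression in large dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
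\maketitle

\begin{abstract}
Lu, Ding, Zhang and Lin found the rate and the exact constant of the minimax risk for inner product kernel regression on $\bbS^d$ with $n\sim\alpha d^{\gamma}$ observations. We give a short proof of their theorem, for every $\gamma>0$ and every smoothness $s>0$. The proof treats each degree of spherical harmonics as one vector and never solves Pinsker's equation. The upper bound is a variance computation for centered empirical coefficients. The lower bound is an integration by parts against an explicit prior that lies inside the function class.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the Gaussian sequence model
\[
z_j=\theta_j+\varepsilon\xi_j,\qquad j=1,2,\ldots,
\]
with independent standard normal $\xi_j$ and with $\theta$ confined to an ellipsoid. Pinsker \cite{pinsker} proved that for a wide class of ellipsoids a linear filter attains the minimax risk as $\varepsilon\to0$, constant included. The weights of the filter depend on a threshold defined by an implicit equation. Nussbaum \cite{nussbaum} carried the result over to nonparametric regression, and Efromovich \cite{efromovich96} treated random designs. The simplest instance of the phenomenon is a ball of squared radius $B$ in $\bbR^N$. If $V=N\varepsilon^2$ is the total noise variance, its minimax risk is
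\begin{equation}\label{eq:ball}
\frac{BV}{B+V}\,(1+o(1))\qquad\text{as }N\to\infty,
\end{equation}
and no threshold is involved (see, e.g., \cite{beran}).

Lu, Ding, Zhang and Lin \cite{ldzl} obtained a Pinsker bound for kernel regression in large dimensions. Their design is uniform on $\bbS^d$, their sample size is $n\sim\alpha d^\gamma$, and their regression function ranges over a ball in an interpolation space $[\calH]^s$ of an inner product kernel. Their main theorem states that
\[
\inf_{\hat f}\sup_{\rho\in\calP}\bbE\|\hat f-f_\star\|_{L^2}^2=\calC^\star d^{-\zeta}(1+o_d(1)),
\]
with explicit $\calC^\star$ and $\zeta$. We restate it as Theorem \ref{thm:main}.

Here we prove this theorem with little more work than \eqref{eq:ball} requires. Two features of the problem allow this. First, only two degrees of spherical harmonics contribute to the leading term, and within one degree the function class is a Euclidean ball. Second, the vector of harmonics of a given degree has constant length on the sphere. This controls both the variance in the upper bound and the Fisher information in the lower bound, so the empirical Gram matrix never appears. We use no result of \cite{ldzl}. The only outside inputs are the textbook formulas \eqref{eq:addition}--\eqref{eq:rodrigues} for spherical harmonics.

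\subsection{Related works}

\paragraph*{Minimax rates in large dimensions}
Ghorbani, Mei, Misiakiewicz and Montanari \cite{gmmm} used the block structure of the spectrum to describe what kernel ridge regression can learn from $d^\gamma$ samples. The eigenvalue asymptotics behind Lemma \ref{lem:spectrum} appear in their paper, and we reprove them for completeness. The rate $d^{-\zeta}$ was obtained up to logarithmic factors in the series \cite{lu23,zhang25,lu24}. More recently, Lu, Lin, Xia and Huang \cite[Proposition I.1]{llxh} gave a direct proof of the rate, using orthogonality for the upper bound and sign vectors in one block for the lower bound. That proposition concerns the order of the risk and does not give the constant.

\paragraph*{The exact constant}
The only earlier proof of Theorem \ref{thm:main} known to us is that of \cite{ldzl}, which follows Pinsker's scheme as presented in \cite[Chapter 3]{tsybakov}. It orders the eigenvalues and locates Pinsker's threshold among them by a case analysis. It then expands the risk of the filter in the entries of the empirical Gram matrix, once for each possible position of the threshold. For the lower bound it uses a Gaussian prior and a tail estimate for the mass outside the ellipsoid, with a separate argument when $\gamma<s$. None of these steps is needed below. We keep from \cite{ldzl} the idea of shrinking empirical harmonic coefficients and the use of the addition formula. The two-term shape of the answer is also recorded there.

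\paragraph*{Classical tools}
Our lower bound is an instance of the van Trees inequality \cite{vantrees}, in the multivariate form of Gill and Levit \cite{gilllevit}, and we include its proof. Belitser and Levit \cite{belitser} used this inequality to derive Pinsker bounds in the sequence model. Priors of small Fisher information on a ball go back to the bounded normal mean problem \cite{bickel}, where the optimal density involves a Bessel function. A power of $1-|u|^2$ suffices for us. Subtracting a pilot estimate before computing empirical coefficients is likewise a familiar device in series estimation \cite{efromovich99}. Our contribution is to show that these tools, applied degree by degree, give the whole of Theorem \ref{thm:main}.

\subsection{Notations}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The space $L^2$ is taken with respect to the uniform probability measure on $\bbS^d\subset\bbR^{d+1}$. Throughout, $d\ge2$ and $n\ge2$. The symbols $O_d$, $o_d$ and $\Theta_d$ refer to $d\to\infty$, and $U\sim V$ means $U=V(1+o_d(1))$. As in \cite{ldzl}, the constants and thresholds they conceal depend only on the quantities $\alpha,\gamma,\sigma,K_{\max},s,R,a_0,\ldots,a_{\lfloor\gamma\rfloor+3}$ introduced next.

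\section{Problem setting}\label{sec:setting}

We work in the setting of \cite{ldzl}. The data $(X,Y)=(x_i,y_i)_{i\le n}$ are independent copies of a pair $(x,y)$ such that $x$ is uniform on $\bbS^d$ and, for a fixed $\sigma>0$,
\begin{equation}\label{eq:model}
y=f_\star(x)+\epsilon,\qquad \bbE[\epsilon\mid x]=0,\qquad \bbE[\epsilon^2\mid x]\le\sigma^2 .
\end{equation}

\begin{assumption}\label{as:n}
For fixed $\alpha,\gamma>0$, the sample size is $n\sim\alpha d^\gamma$.
\end{assumption}

\subsection{Inner product kernels}

Let $K(x,x')=\Phi(\langle x,x'\rangle)$, and let $\calH$ be its reproducing kernel Hilbert space.

\begin{assumption}\label{as:kernel}
The function $\Phi\in C^\infty([-1,1])$ does not depend on $d$, and $\Phi(t)=\sum_{j\ge0}a_jt^j$. All $a_j$ are non-negative, and those with $j\le\lfloor\gamma\rfloor+3$ are positive.
\end{assumption}

Put $K_{\max}=\Phi(1)=\sum_ja_j$. Let $\psi_k:\bbS^d\to\bbR^{N_k}$ be the vector whose entries are an orthonormal basis of the spherical harmonics of degree $k$, with $\psi_0\equiv1$. The entries of all the $\psi_k$ form an orthonormal basis of $L^2$. We need the following standard facts (see \cite[Chapter 2]{atkinson}). The dimension formula and the addition formula read
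\begin{equation}\label{eq:addition}
N_k=\binom{d+k-1}{d-1}+\binom{d+k-2}{d-1},\qquad |\psi_k(x)|^2=N_k\quad\text{for all }x\in\bbS^d .
\end{equation}
Since $K$ is continuous and positive semi-definite, Mercer's theorem and the Funk--Hecke formula give
\begin{equation}\label{eq:mercer}
K(x,x')=\sum_{k\ge0}\mu_k\langle\psi_k(x),\psi_k(x')\rangle,\qquad\mu_k\ge0 .
\end{equation}
Finally, let $T$ be the first coordinate of a uniform point of $\bbS^d$. Rodrigues' rule states that
\begin{equation}\label{eq:rodrigues}
\mu_k=\frac{\bbE\big[\Phi^{(k)}(T)(1-T^2)^k\big]}{\prod_{i=0}^{k-1}(d+2i)} .
\end{equation}

\subsection{The interpolation space}

Expand $f_\star=\sum_k\langle\theta_k,\psi_k\rangle$ with $\theta_k\in\bbR^{N_k}$. The space $[\calH]^s$ consists of the functions for which $\sum_k\mu_k^{-s}|\theta_k|^2$ is finite, and this sum is the squared norm. If $\mu_k=0$, then $\theta_k$ must vanish and the term is omitted.

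\begin{assumption}\label{as:class}
For fixed $s,R>0$, the regression function satisfies $\sum_{k\ge0}\mu_k^{-s}|\theta_k|^2\le R$.
\end{assumption}

\section{Main Results}\label{sec:main}

Let $\calP$ be the set of laws $\rho$ of $(x,y)$ that satisfy \eqref{eq:model} and Assumption \ref{as:class}. The minimax risk is
\[
\calM:=\inf_{\hat f}\sup_{\rho\in\calP}\bbE_{\rho^{\otimes n}}\|\hat f-f_\star\|_{L^2}^2,
\]
where the infimum runs over all measurable estimators based on $(X,Y)$.

\begin{theorem}[{\cite[Theorem 3.1]{ldzl}}]\label{thm:main}
Let Assumptions \ref{as:n} and \ref{as:kernel} hold, and put $p=\lfloor\gamma/(s+1)\rfloor$. Then
\[
\calM=\calC^\star d^{-\zeta}(1+o_d(1)),
\]
with the following values of $\zeta$ and $\calC^\star$.
\begin{itemize}
\item[(i)] If $p(s+1)\le\gamma<p(s+1)+s$, then $\zeta=\gamma-p$ and
\[
\calC^\star=\frac{\sigma^2}{\alpha\,p!+\sigma^2R^{-1}(a_p\,p!)^{-s}\,\mathbf 1\{\gamma=p(s+1)\}} .
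\]
\item[(ii)] If $p(s+1)+s\le\gamma<(p+1)(s+1)$, then $\zeta=(p+1)s$ and
\[
\calC^\star=R\big(a_{p+1}(p+1)!\big)^s+\frac{\sigma^2}{\alpha\,p!}\,\mathbf 1\{\gamma=p(s+1)+s\}.
\]
\end{itemize}
\end{theorem}

The proof has three parts. Section \ref{sec:D} introduces an explicit quantity $\calD\sim\calC^\star d^{-\zeta}$. Section \ref{sec:upper} shows that $\calM\le\calD(1+o_d(1))$, and Section \ref{sec:lower} shows the reverse inequality. Each part rests on one short computation, given in full in Appendices \ref{app:D}, \ref{app:upper} and \ref{app:lower} respectively.

\section{Calculation of \texorpdfstring{$\calD\sim\calC^\star d^{-\zeta}$}{D}}\label{sec:D}

To each degree we attach the largest squared norm that the signal can have there, the total noise variance, and the risk \eqref{eq:ball} of the corresponding ball.

\begin{definition}\label{def:D}
For $k\ge0$, let
\[
B_k=R\mu_k^s,\qquad V_k=\frac{\sigma^2N_k}{n},\qquad H_k=\frac{B_kV_k}{B_k+V_k},\qquad \bar B_k=\sup_{l\ge k}B_l ,
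\]
and set $\calD=H_p+B_{p+1}$.
\end{definition}

Assumption \ref{as:class} now reads $\sum_k|\theta_k|^2/B_k\le1$. In particular,
\begin{equation}\label{eq:energy}
|\theta_k|^2\le B_k\qquad\text{and}\qquad\sum_{l\ge k}|\theta_l|^2\le\bar B_k .
\end{equation}

\begin{lemma}\label{lem:spectrum}
Under Assumptions \ref{as:n} and \ref{as:kernel}, for $0\le k\le p+1$,
\[
V_k\sim\frac{\sigma^2}{\alpha\,k!}\,d^{k-\gamma}\qquad\text{and}\qquad \bar B_k\sim B_k\sim R(a_k\,k!)^sd^{-ks}.
\]
\end{lemma}

Thus $V_k/B_k=\Theta_d(d^{k(s+1)-\gamma})$. Since $p(s+1)\le\gamma<(p+1)(s+1)$, we obtain
\begin{equation}\label{eq:orders}
H_p=\Theta_d(V_p),\qquad B_{p+1}=o_d(V_{p+1}),\qquad\text{and}\qquad V_p=o_d(B_p)\ \text{ if }\gamma>p(s+1).
\end{equation}

\begin{corollary}\label{cor:D}
Under the same assumptions, $\calD\sim\calC^\star d^{-\zeta}$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:spectrum} and the identity $1/H_p=1/V_p+1/B_p$ give
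\[
\calD\sim\frac{\sigma^2\,d^{-(\gamma-p)}}{\alpha\,p!+\sigma^2R^{-1}(a_p\,p!)^{-s}\,\mathbf 1\{\gamma=p(s+1)\}}+R\big(a_{p+1}(p+1)!\big)^sd^{-(p+1)s}.
\]
The first term dominates if $\gamma<p(s+1)+s$, and the second dominates if $\gamma>p(s+1)+s$. At equality the exponents agree and the constants add.
\end{proof}

\section{The matching upper bound}\label{sec:upper}

We use a few observations to center the remaining ones. Let $m=\lfloor\sqrt n\rfloor$ and $\tilde y=m^{-1}\sum_{i\le m}y_i$, and define
\[
z_0=\frac1n\sum_{i=1}^ny_i,\qquad z_k=\frac1{n-m}\sum_{i=m+1}^n(y_i-\tilde y)\,\psi_k(x_i)\quad(k\ge1).
\]
The estimator shrinks each degree up to $p$ as if it were the only one present:
\[
\hat f_w=\sum_{k=0}^pw_k\langle z_k,\psi_k\rangle,\qquad w_k=\frac{B_k}{B_k+V_k}.
\]

\begin{theorem}\label{thm:upper}
For all $d,n\ge2$ and all $\rho\in\calP$,
\[
\bbE\|\hat f_w-f_\star\|_{L^2}^2\le A\sum_{k=0}^pH_k+\bar B_{p+1},\qquad\text{where}\quad A=\frac{n}{n-m}\Big(1+\frac1m\Big)\Big(1+\frac{\bar B_1}{\sigma^2}\Big).
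\]
\end{theorem}

By Lemma \ref{lem:spectrum} we have $\bar B_1\to0$, so $A\to1$, and also $\bar B_{p+1}\sim B_{p+1}$. For $k<p$, the lemma and \eqref{eq:orders} give $H_k\le V_k=O_d(V_p/d)=o_d(H_p)$. Hence
\begin{equation}\label{eq:upper}
\calM\le\calD\,(1+o_d(1)).
\end{equation}

\begin{remark}\label{rem:center}
The centering cannot be omitted, and it repairs a step in the arXiv version of \cite{ldzl}. The filter there uses the uncentered coefficients $n^{-1}\sum_iy_i\psi_k(x_i)$. For $p\ge1$, its risk bound \cite[Theorem 5.1]{ldzl} is proved for mean-zero $f_\star$, and is then applied to the non-constant part of a general $f_\star$ with the responses unchanged. However, take $f_\star\equiv\sqrt{B_0}$, noise of variance $\sigma^2$, and $p(s+1)<\gamma<p(s+1)+s$ with $p\ge1$. The uncentered coefficient of degree $p$ has mean squared error $(\sigma^2+B_0)N_p/n$, and its Pinsker weight tends to $1$. The risk of that filter is therefore at least $(1+Ra_0^s/\sigma^2+o_d(1))\,\calC^\star d^{-\zeta}$. As \eqref{eq:upper} shows, the statement of the main theorem is unaffected.
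\end{remark}

\section{The matching lower bound}\label{sec:lower}

The next theorem says that if the norm constraint is divided among several degrees, then their risks \eqref{eq:ball} add up, with an explicit correction for finite dimension.

\begin{theorem}\label{thm:lower}
Let $I$ be a finite set of degrees with $B_k>0$, and let $b_k>0$ satisfy $\sum_{k\in I}b_k/B_k\le1$. For all $d,n\ge2$,
\[
\calM\ge\sum_{k\in I}\Big(\frac1{V_k}+\frac{c_k}{b_k}\Big)^{-1},\qquad\text{where}\quad c_k=1+\frac9{\sqrt{N_k}} .
\]
\end{theorem}

Note that $1\le c_k\le10$ always, and that $c_k\to1$ for $k\ge1$.

If $\gamma=p(s+1)$, then $p\ge1$, and $B_{p+1}=o_d(H_p)$ because $H_p=\Theta_d(d^{-ps})$. Taking $I=\{p\}$ and $b_p=B_p$ gives $\calM\ge H_p/c_p\sim\calD$.

If $\gamma>p(s+1)$, then $\delta:=(V_p/B_p)^{1/2}\to0$ by \eqref{eq:orders}. For large $d$, take $I=\{p,p+1\}$, $b_p=\delta B_p$ and $b_{p+1}=(1-\delta)B_{p+1}$. Using \eqref{eq:orders} again,
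\[
\calM\ge\frac{V_p}{1+10\delta}+\frac{B_{p+1}}{B_{p+1}/V_{p+1}+c_{p+1}/(1-\delta)}\sim V_p+B_{p+1}\sim\calD .
\]

In both cases $\calM\ge\calD(1+o_d(1))$. Together with \eqref{eq:upper} and Corollary \ref{cor:D}, this proves Theorem \ref{thm:main}. \qed

\section{Discussion}\label{sec:discussion}

The choice of $\delta$ above explains why two constants add at $\gamma=p(s+1)+s$. Degree $p$ produces its full error $V_p$ with a vanishing share of the norm constraint, which leaves almost all of the constraint to degree $p+1$.

The argument also explains the observation in \cite[Section 6]{ldzl} that the Gaussian sequence model has the same Pinsker bound. Suppose that one observes $z_k=\theta_k+\sigma n^{-1/2}\xi_k$, with independent standard normal vectors $\xi_k$ and with $\theta$ as in Assumption \ref{as:class}. Then $z_k$ is unbiased with total variance $V_k$, and the likelihood score for $\theta_k$ has second moment $N_k^2/V_k$. These are the only quantities of the experiment that enter Appendices \ref{app:upper} and \ref{app:lower}, so both bounds carry over, with $A=1$.

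Finally, among the positivity conditions in Assumption \ref{as:kernel}, only $a_p>0$ and $a_{p+1}>0$ are needed. The other eigenvalues enter only through $\bar B_1$ and $\bar B_{p+1}$, where they are controlled by the trace bound \eqref{eq:trace} below.

\appendix

\section{Proof of Lemma \ref{lem:spectrum}}\label{app:D}

By \eqref{eq:addition}, $N_k$ is non-decreasing in $k$, and $N_k\sim d^k/k!$ for fixed $k$. This gives the claim for $V_k$.

For $j>k$ and $|t|\le1$, we have $\binom jk\le(k+1)\binom{j-1}k$ and $1-t^2\le2(1-|t|)$. Since a binomial probability is at most $1$,
\[
\binom jk|t|^{j-k}(1-t^2)^k\le(k+1)2^k|t|\cdot\binom{j-1}k|t|^{j-1-k}(1-|t|)^k\le(k+1)2^k|t| .
\]
Also $|(1-t^2)^k-1|\le k|t|$. Differentiating the series of $\Phi$ term by term, we get
\[
\Big|\frac{\Phi^{(k)}(t)}{k!}(1-t^2)^k-a_k\Big|\le(k+1)2^kK_{\max}|t|\qquad(|t|<1).
\]
As $\bbE|T|\le(\bbE T^2)^{1/2}=(d+1)^{-1/2}$, formula \eqref{eq:rodrigues} yields $\mu_k\sim a_k\,k!\,d^{-k}$. This is the claim for $B_k$.

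Setting $x=x'$ in \eqref{eq:mercer} gives $\sum_l\mu_lN_l=K_{\max}$. Hence
\begin{equation}\label{eq:trace}
\sup_{l>k}\mu_l\le K_{\max}/N_{k+1}=O_d(d^{-k-1}),
\end{equation}
so $\bar B_k=B_k$ for large $d$. \qed

\section{Proof of the upper bound (Theorem \ref{thm:upper})}\label{app:upper}

By \eqref{eq:model} and \eqref{eq:energy},
\[
\Var(y)=\bbE\epsilon^2+\sum_{k\ge1}|\theta_k|^2\le\sigma^2+\bar B_1 .
\]
Let $k\ge1$. Given $\tilde y$, the summands of $z_k$ are i.i.d., and their mean is $\theta_k$ because $\bbE\psi_k(x)=0$. We bound their conditional variance by their second moment and use $|\psi_k|^2=N_k$:
\[
\bbE|z_k-\theta_k|^2\le\frac{N_k}{n-m}\,\bbE(y_n-\tilde y)^2=\frac{N_k}{n-m}\Big(1+\frac1m\Big)\Var(y)\le AV_k .
\]
The sample mean $z_0$ is also unbiased, with variance $\Var(y)/n\le AV_0$. By Parseval's identity and \eqref{eq:energy},
\begin{align*}
\bbE\|\hat f_w-f_\star\|_{L^2}^2
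&=\sum_{k\le p}\Big(w_k^2\,\bbE|z_k-\theta_k|^2+(1-w_k)^2|\theta_k|^2\Big)+\sum_{k>p}|\theta_k|^2\\
&\le A\sum_{k\le p}\Big(w_k^2V_k+(1-w_k)^2B_k\Big)+\bar B_{p+1},
\end{align*}
where we used $A\ge1$. The last bracket equals $H_k$. \qed

\section{Proof of the lower bound (Theorem \ref{thm:lower})}\label{app:lower}

\paragraph*{The prior}
Draw $\theta_k\in\bbR^{N_k}$, $k\in I$, independently from the densities
\[
\pi_k(u)\propto\big(1-|u|^2/b_k\big)_+^{\nu_k},\qquad\nu_k=1+\sqrt{N_k}\ge2 .
\]
Each $\pi_k$ is $C^1$ with compact support. Generate the data from $f_\theta=\sum_{k\in I}\langle\theta_k,\psi_k\rangle$ with independent $\calN(0,\sigma^2)$ noise, and let $\bbE$ denote expectation over both $\theta$ and the data. Since $\sum_k|\theta_k|^2/B_k\le\sum_kb_k/B_k\le1$, every law obtained in this way belongs to $\calP$.

Let $\hat f$ be an estimator with finite maximal risk, and let $\hat\theta_k$ be its vector of coefficients of degree $k$. By Bessel's inequality, its maximal risk is at least $\sum_{k\in I}\bbE|\hat\theta_k-\theta_k|^2$. It therefore suffices to bound one term. Fix $k\in I$ and write $N,\nu,b$ for $N_k,\nu_k,b_k$.

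In polar coordinates, $U=|\theta_k|^2/b$ has the $\mathrm{Beta}(N/2,\nu+1)$ law. With $\mathrm B$ denoting the beta function,
\[
\bbE|\nabla\log\pi_k(\theta_k)|^2=\frac{4\nu^2}{b}\,\bbE\frac{U}{(1-U)^2}
=\frac{4\nu^2}{b}\cdot\frac{\mathrm B(N/2+1,\nu-1)}{\mathrm B(N/2,\nu+1)}
=\frac{N^2}{b}\cdot\frac{\nu}{\nu-1}\Big(1+\frac{2\nu}N\Big)\le\frac{c_kN^2}{b}.
\]
The last step is the inequality $(1+h)(1+2h+2h^2)\le1+9h$ for $h=N^{-1/2}\le1$.

\paragraph*{The van Trees argument}
With respect to Lebesgue measure in $(\theta,Y)$ and the uniform measure in $X$, the joint density is
\[
q(\theta,X,Y)\propto\prod_{l\in I}\pi_l(\theta_l)\cdot\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n\big(y_i-f_\theta(x_i)\big)^2\Big).
\]
Its score in the variable $\theta_k$ is
\[
S=\nabla_{\theta_k}\log q=\nabla\log\pi_k(\theta_k)+\frac1{\sigma^2}\sum_{i=1}^n\epsilon_i\psi_k(x_i).
\]
The $\epsilon_i$ are centered, and independent of each other and of $(\theta,X)$. So all cross terms in $\bbE|S|^2$ vanish, and $|\psi_k|^2=N$ gives
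\[
\bbE|S|^2\le\frac{c_kN^2}{b}+\frac{nN}{\sigma^2}=N^2\Big(\frac{c_k}{b}+\frac1{V_k}\Big).
\]

For fixed data, $q$ is $C^1$ and compactly supported in $\theta$, while $\hat\theta_k$ does not depend on $\theta$. Integration by parts in each of the $N$ coordinates of $\theta_k$ gives
\[
\int\langle\hat\theta_k-\theta_k,\nabla_{\theta_k}q\rangle\,\mathsf d\theta=N\int q\,\mathsf d\theta .
\]
The gradient of $q$ vanishes where $q=0$, so integrating over the data yields $\bbE\langle\hat\theta_k-\theta_k,S\rangle=N$. Fubini's theorem applies here because $\hat\theta_k-\theta_k$ and $S$ are both square integrable. By the Cauchy--Schwarz inequality,
\[
\bbE|\hat\theta_k-\theta_k|^2\ge\frac{N^2}{\bbE|S|^2}\ge\Big(\frac1{V_k}+\frac{c_k}{b_k}\Big)^{-1}.
\]
Summing over $k\in I$ completes the proof. \qed

\end{document}
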